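# THE LITTLE BOOTSTRAP THEOREM FROM THE DEFINITION OF LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

The little bootstrap estimates the optimism of a least-squares fit by adding normal noise to the responses and refitting. Breiman's theorem says that the estimate is exactly unbiased for a problem in which the true model and the class of predictors have been shrunk by a known factor. The earlier arguments need a formula for normal conditional expectations, the independence of uncorrelated normal vectors or integration by parts. We give a proof that needs none of these. It uses the definition of a minimizer and the fact that a sum of independent normal vectors is normal.

## 1. Introduction.

1.1. *The estimation problem.* In regression with controlled $X$, the responses form a vector $y=\mu^*+\varepsilon^*$ in $\mathbb R^N$, where $\mu^*$ is the true model and $\varepsilon^*$ is noise. We identify a predictor with its vector of values at the design points and write $(u,v)$ for the inner product.

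A fitted predictor $\hat\mu$ follows the noise to some extent. Its residual sum of squares therefore understates its prediction error, on average by $2E(\varepsilon^*,\hat\mu)$. Since $\varepsilon^*$ is not observed, the little bootstrap [Breiman (1992)] adds a second noise vector $\varepsilon$, with $t$ times the standard deviation, and measures how closely the new fit follows $\varepsilon$. The question is what this estimates.

1.2. *An example.* Take $N=1$ and $\varepsilon^*\sim N(0,1)$, and fit a nonnegative constant, so that $\hat\mu=y^+$. With $\Phi$ the standard normal distribution function, direct integration gives

$$E\big[\varepsilon^*y^+\big]=\Phi(\mu^*),\qquad \frac1{t^2}E\big[\varepsilon\,(y+\varepsilon)^+\big]=\Phi\Big(\frac{\mu^*}{\sqrt{1+t^2}}\Big).$$

So the added noise gives the right answer for a weaker signal. Theorem 3.1 of Breiman (1996) shows that this is true of least squares in general. It is the only theorem of that article, and it is the result proved here. The approximate calculations of predictive loss given there are not our subject.

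1.3. *The idea.* The new fit has a covariance $p$ with the original noise and a covariance $q$ with the added noise. Rescaling, as in Breiman's proof, gives $p+q$. What remains is to find how this total is divided.

Mix the two noises in other proportions, keeping the variance fixed. The remixed data has the same distribution, so on average it is just as hard to fit. But our fit was chosen for the actual mixture, and so it does best there. The condition for this optimum is $q=t^2p$.

## 2. Organization of the article.

Section 3 gives the definitions and states the theorem.

Section 4 compares the proof with earlier ones and identifies the borrowed ideas.

Section 5 has remarks on scope.

The Appendix has the complete proof, in Section A1. Section A2, which the theorem does not need, carries the argument over to shrinkage in orthogonal designs.

## 3. Definitions.

3.1. *Least-squares predictors.* For each complexity $s$ there is a fixed set $\mathscr U_s\subset\mathbb R^N$, and $\hat\mu(z,s)$ is the minimizer of $\|z-\mu\|^2$ over $\mu\in\mathscr U_s$. We assume neither convexity of $\mathscr U_s$ nor continuity of $\hat\mu$, and $\mu^*$ need not lie in any of the sets.

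As in Breiman (1996), "the minimizer" is understood to be a well-defined measurable function of the data. It is enough that it be unique for almost every $z$. (This holds for every nonempty closed set [Hansen and Sokol (2014), Theorem 1].)

For any fixed $\mu_0\in\mathscr U_s$ we have $\|z-\hat\mu(z,s)\|\le\|z-\mu_0\|$. Thus $\hat\mu$ grows at most linearly, and all expectations below are finite.

3.2. *Little bootstrap.* Fix $t>0$. Let $\varepsilon^*\sim N(0,\sigma^2I)$ and $\varepsilon\sim N(0,t^2\sigma^2I)$ be independent, and let $\hat\mu'=\hat\mu(y+\varepsilon,s)$. The target and its estimate are

$$e(\mu^*,s)=E\big(\varepsilon^*,\hat\mu(\mu^*+\varepsilon^*,s)\big),\qquad B_t(s)=\frac1{t^2}E_\varepsilon(\varepsilon,\hat\mu'),$$

where $E_\varepsilon$ averages over $\varepsilon$ with $y$ held fixed. Put $c=\sqrt{1+t^2}$.

**THEOREM 3.1** [Breiman (1996)]. *If* $\mathscr U_s=c\,\mathscr U_{s_t}$ *for some index* $s_t$, *then for every* $\mu^*$,

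$$EB_t(s)=e(\mu^*/c,\ s_t).$$

See Section A1 of the Appendix for the proof. The hypothesis holds with $s_t=s$ for best subsets and with $s_t=s/c$ for ridge under the constraint $\|\boldsymbol\beta\|\le s$.

## 4. Comparing proofs.

4.1. *Earlier arguments.* Write

$$\delta=\varepsilon^*+\varepsilon,\qquad p=E(\varepsilon^*,\hat\mu'),\qquad q=E(\varepsilon,\hat\mu').$$

Apart from rescaling, the content of the theorem is that $q=t^2p$. We know of three earlier routes to this relation. Breiman (1996) conditions on $\delta$ and quotes the normal regression formula

$$E(\varepsilon\mid\delta)=\frac{t^2}{1+t^2}\,\delta. \tag{4.1}$$

Tian (2020) and Oliveira, Lei and Tibshirani (2021), studying related estimates, use the fact that $\delta$ and $\varepsilon^*-\varepsilon/t^2$ are jointly normal and uncorrelated, hence independent. This gives $p-q/t^2=0$. It is the simplest earlier route that we know, and it is also the usual way to prove (4.1). The third route applies the integration by parts formula of Stein (1981) to the smoothed predictor $E_\varepsilon\hat\mu'$; see Proposition 1 of Liu, Panigrahi and Soloff (2024).

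4.2. *What has been removed.* Breiman's rescaling step already uses two facts: $\hat\mu'$ is a minimizer, and independent normal vectors add to a normal vector. Our proof shows that these two facts give the whole theorem, so that no further result about the normal distribution has to be quoted or proved. All it asks of the noise is that

$$a\varepsilon^*+b\varepsilon\ \text{ has the distribution of }\ c\,\varepsilon^*\quad\text{whenever }a^2+t^2b^2=c^2. \tag{4.2}$$

This is the sense in which it is simpler. If (4.1) or the independence is quoted without proof, the earlier arguments are also only a few lines long, and we claim no saving in length over those versions.

Property (4.2) does not imply (4.1), so the old argument is not concealed in the new one. To see this, take $N=2$, let $J$ be rotation through a right angle, and replace the independent noise by $\varepsilon=tJ\varepsilon^*$. The matrix $aI+btJ$ is $\sqrt{a^2+t^2b^2}$ times a rotation, so (4.2) holds. The proof in Section A1 then gives $q/t^2=e(\mu^*/c,s_t)$ without change. But now $\delta$ determines $\varepsilon$, so both (4.1) and the independence are false.

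4.3. *Sources.* The rescaling is Breiman's. Inequality (A.2) below is a case of the easy half of the criterion for optimal couplings [Knott and Smith (1984), Rüschendorf and Rachev (1990)], and we prove it directly. Moving through equally distributed combinations of two normal vectors is familiar from the Maurey–Pisier proof of Gaussian concentration [Pisier (1986)]. Hansen and Sokol (2014) study degrees of freedom by viewing least squares as the subgradient of a convex function, and Section A2 takes the same view. We have not seen these ideas combined to prove the little bootstrap theorem.

## 5. Concluding remarks.

The proof also gives $EB_t(s)=p=E(\varepsilon^*,E_\varepsilon\hat\mu')$. That is, $B_t$ is exactly unbiased, at the original $\mu^*$, for the covariance term of the stabilized predictor $E_\varepsilon\hat\mu'$. This known fact lies behind the use of the tiny bootstrap after stabilization in Breiman (1996).

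Forward stepwise selection and the garottes do not minimize over a set fixed in advance, so they lie outside the statement of Theorem 3.1. When $X^tX=I$, our argument covers them too (Section A2). For general designs, extending the identity to them still calls for one of the arguments in subsection 4.1, which do not use optimality of the fit.

## APPENDIX

**A1. Proof of Theorem 3.1.** Put $\delta=\varepsilon^*+\varepsilon$, $p=E(\varepsilon^*,\hat\mu')$ and $q=E(\varepsilon,\hat\mu')$, so that $EB_t(s)=q/t^2$.

Multiplying the data and the set by $c$ multiplies the nearest point by $c$. Hence $\hat\mu'=c\,\hat\mu(\mu^*/c+\delta/c,\ s_t)$ almost surely. Since $\delta/c$ is distributed as $\varepsilon^*$,

$$p+q=E(\delta,\hat\mu')=c^2\,e(\mu^*/c,\ s_t). \tag{A.1}$$

Now take $(a,b)$ on the ellipse $a^2+t^2b^2=c^2$. Then $\eta=a\varepsilon^*+b\varepsilon$ is distributed as $\delta$, so

$$
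\begin{aligned}
E\|\mu^*+\delta-\hat\mu'\|^2&=E\min_{\mu\in\mathscr U_s}\|\mu^*+\delta-\mu\|^2\\
&=E\min_{\mu\in\mathscr U_s}\|\mu^*+\eta-\mu\|^2\ \le\ E\|\mu^*+\eta-\hat\mu'\|^2 .
\end{aligned}
$$

Expand the first and last squares. Because $E\|\mu^*+\delta\|^2=E\|\mu^*+\eta\|^2$, what is left is $E(\eta,\hat\mu')\le E(\delta,\hat\mu')$, or

$$ap+bq\le p+q. \tag{A.2}$$

Thus the linear function $ap+bq$ attains its maximum over the ellipse at $(1,1)$. Its derivative along the tangent $(-t^2,1)$ at that point must vanish, so $q=t^2p$. Then $p+q=c^2p$, and (A.1) gives

$$EB_t(s)=q/t^2=p=e(\mu^*/c,\ s_t).\qquad\blacksquare$$

**A2. Shrinkage in the $X^tX=I$ case.** Let $x_1,\dots,x_M$ be the orthonormal columns of $X$. The four methods in Section 4 of Breiman (1996) have the form $\hat\mu(z,\lambda)=\sum_m\theta\big((x_m,z),\lambda\big)\,x_m$. For subset selection, ridge, nonnegative garotte and garotte, with $\lambda>0$, the function $\theta(u,\lambda)$ is, respectively,

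$$u\,I(|u|\ge\lambda),\qquad \frac{u}{1+\lambda},\qquad u\Big(1-\frac{\lambda^2}{u^2}\Big)^+,\qquad \frac{u^3}{u^2+\lambda^2},$$

with value $0$ at $u=0$. Put $\lambda'=\lambda$ for ridge and $\lambda'=\lambda/c$ for the others. Then $\theta(cu,\lambda)=c\,\theta(u,\lambda')$, so (A.1) holds with $\lambda,\lambda'$ in place of $s,s_t$.

To get (A.2), define

$$\varphi(z)=\sum_m\int_0^{(x_m,z)}\theta(u,\lambda)\,du.$$

Each $\theta$ is nondecreasing in $u$, so

$$\varphi(\mu^*+\eta)-\varphi(\mu^*+\delta)\ge(\eta-\delta,\hat\mu').$$

Both sides are integrable since $|\theta(u,\lambda)|\le|u|$, and the left side has mean zero. This gives (A.2), and the last step of Section A1 yields $EB_t(\lambda)=e(\mu^*/c,\lambda')$.

## REFERENCES

BREIMAN, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87** 738–754.

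BREIMAN, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24** 2350–2383.

HANSEN, N. R. and SOKOL, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

KNOTT, M. and SMITH, C. S. (1984). On the optimal mapping of distributions. *J. Optim. Theory Appl.* **43** 39–49.

LIU, S., PANIGRAHI, S. and SOLOFF, J. A. (2024). Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423 (version of February 2026).

OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

RÜSCHENDORF, L. and RACHEV, S. T. (1990). A characterization of random variables with minimum $L^2$-distance. *J. Multivariate Anal.* **32** 48–54.

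STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TIAN, X. (2020). Prediction error after model search. *Ann. Statist.* **48** 763–784.
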